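# Reaching the Limits: Asymptotically Optimal Skipping Along Reversible Random Walks with Cost Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crawler of an online social network pays more to sample a user than to pass by. Xu, Lee and Eun found the constant skipping probability that minimizes the cost-based asymptotic variance. We solve this problem over all estimators and all skipping policies, whose decisions may depend on everything observed so far. The walk is a given finite ergodic reversible chain, and the sampler sees node attributes from a known finite set but not node identities. We characterize the optimal variance as the limit of a sequence of finite convex programs. One policy, which is not told the chain, attains this value on every such chain as the budget grows. No policy does better in the local asymptotic minimax sense over reversible chains. The value is strictly below that of optimal random skipping whenever the latter skips at all. The gain is at most the ratio of the average sampling cost to the average skipping cost. On suitable chains it approaches this ratio against every policy whose decisions ignore the sampled data, including optimal thinning.**

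## I. Introduction

Online social networks (OSNs) are usually studied through samples, since they are too large to download and can be accessed only one neighborhood at a time. The standard tool is a random walk, such as the Metropolis-Hastings random walk (MHRW) or the simple random walk (SRW) with reweighting. Its samples are correlated, and both moving and sampling consume a limited budget. It is thus natural to ask which of the visited users are worth sampling.

### A. Motivation

Xu, Lee and Eun [1] made this question precise with the *cost-based asymptotic variance*, the limiting variance of $\sqrt M$ times the estimation error under a budget $M$. They computed it for "random skipping", which samples each visited node with probability $p$, and found the optimal value $p^*$.

Their optimum is taken over one parameter, with the estimator fixed. It leaves two resources unused. The first is *feedback*. Suppose that an attribute varies only inside a small community that the walk rarely enters or leaves. One sample then tells the crawler whether the next few users are worth their cost. The second is *time reversal*. Suppose that informative users tend to be adjacent to users who can be recognized for free. The crawler can react only when such a cue comes first. For a reversible walk, however, those visits can also stand in for the visits at which the cue came too late.

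We ask for the smallest cost-based asymptotic variance when every skipping rule and every estimator is allowed.

### B. Related Work

Owen [2] optimized the variance per unit cost of "thinning", which samples every $k$-th state. Łatuszyński and Roberts [3] gave the asymptotic variance under independent random gaps. For state-dependent skipping, [1] gave no closed form, but one follows from the central limit theorem of Andral et al. [4]. Each of these works studies a prescribed family of rules. Other methods change the crawl itself, by exploring neighborhoods [5] or by counting visits to individual nodes [6], and lie outside our model.

For a fully observed chain, the empirical mean is efficient [7], and reversibility is exploited by symmetrization, which does not improve the mean of a function of one state [8]. Efficiency bounds over adaptive designs are known for *independent* units; see Armstrong [9] and the recent works [10], [11]. We know of no such bound for costly observation of a single dependent trajectory.

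We borrow several ideas. The convex program and its dual follow Elfving's theorem [12] in its conic form [13]. Learning a design from a pilot follows [14]. The allocation and the augmented estimator in Section IV come from two-phase sampling [15], [16], and our first example is in the spirit of adaptive cluster sampling [17]. The lower bound uses regeneration [18] and the van Trees inequality [19].

### C. Our Contributions

We work with a given finite ergodic reversible walk whose nodes are observed only through attributes from a known finite set. We define a constant $\Psi_\star$ and construct one policy that attains it for every such walk (Theorem 1). We then show that no policy has smaller local asymptotic minimax risk over reversible walks (Theorem 2). The main step realizes the dual solutions of our programs, for many window lengths at once, as a small *reversible* perturbation of the walk.

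The constant never exceeds the optima of [1] and [2], and it is strictly below that of [1] whenever $p^*<1$ (Proposition 1). It has an explicit form for block models with visible blocks (Theorem 3). With $A$ and $B$ the average costs of sampling and skipping, feedback can gain a factor approaching $A/B$, the largest possible (Proposition 2). Time reversal alone can gain a factor $\sqrt{A/B}/5$ (Proposition 3). Our results are asymptotic in the budget, and we make no claim of computational efficiency.

## II. Preliminaries

This section fixes notation and recalls the variances of existing skipping methods.

### A. Theoretical Background

Let $\{X_s, s\ge1\}$ be an irreducible, aperiodic, reversible Markov chain on a finite node set $\mathcal N$, with transition matrix $\mathbf P$ and stationary distribution $\pi$. Given a function $f$ and a weight $w>0$, the target is
$$\mu=\mathbb E_\pi(wf)/\mathbb E_\pi(w).$$
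This is the uniform average of $f$ when $w\propto1/\pi$, as for MHRW with $w=1$ and SRW with $w=1/\text{degree}$. Put
$$h=\frac{w(f-\mu)}{\mathbb E_\pi(w)},\qquad \gamma=\mathbb E_\pi(h^2),\qquad v=v(h,\mathbf P)=\lim_{L\to\infty}\frac1L\mathrm{Var}_\pi\Big(\sum_{s=1}^Lh(X_s)\Big).$$
Sampling node $i$ costs $a(i)$ and skipping it costs $b(i)$, where $0<\underline c\le b\le a\le\bar c$. Let $A=\mathbb E_\pi(a)$ and $B=\mathbb E_\pi(b)$.

### B. Skipping-based Sampling Methods

By [1, Theorem 2 and Corollary 2], random skipping has cost-based asymptotic variance
$$\Psi(p)=[B+(A-B)p]\,[v+\gamma(1/p-1)]. \tag{1}$$
Its minimizer satisfies $p^*<1$ exactly when $(A-B)(v-\gamma)>B\gamma$. Thinning [2] gives
$$\Psi_{\rm thin}(k)=[A+(k-1)B]\,v(h,\mathbf P^k).$$
Sampling node $i$ with probability $p(i)$ and reweighting gives
$$\Psi'(\boldsymbol p)=C(\boldsymbol p)\big[v+\mathbb E_\pi\big(h^2(1/p-1)\big)\big],\qquad C(\boldsymbol p)=\mathbb E_\pi\big(b+(a-b)p\big). \tag{2}$$
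Here $C(\boldsymbol p)$ is the cost per step. The bracket is the asymptotic variance of $I_sh(X_s)/p(X_s)$, where $I_s$ indicates sampling; see [4, Theorem 6].

## III. Skipping with Feedback

We first describe the general class of policies and define $\Psi_\star$. We then give the optimal policy and the matching lower bound. All proofs are in the Appendix.

### A. Mathematical Model

Each node $i$ carries a *record* $z(i)$ in a fixed finite set $\mathcal Z$. The record determines $f$, $w$, $a$ and a *label* $y$, and the label determines $b$. The label is what the crawler sees for free, such as the degree. It may be constant. An *instance* is a triple $\mathcal I=(\mathcal N,\mathbf P,z)$ with $\mathbf P$ as in Section II-A.

At time $s$ a *policy* sees the label of $X_s$. It then samples, which reveals the record, or skips. The decision may be any randomized function of $M$ and all observations so far. The first operation that takes the total cost above $M$ ends the crawl and yields no record. The policy then outputs an arbitrary estimate $\hat\mu_M$. It knows $\mathcal Z$ and the functions defined on it, but not the instance. It does not steer the walk or see node identities.

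### B. Limiting Variance Under Cost Constraint

Consider a window of $L$ steps, whose records form a word $\omega\in\mathcal Z^L$. Let $\bar\omega$ be the reversed word, and write
$$\phi^\circ(\omega)=\tfrac12\big(\phi(\omega)+\phi(\bar\omega)\big).$$
Let $\nu$ be a reversal-invariant law on $\mathcal Z^L$, with $L^2(\nu)$ norm $\|\cdot\|$. Define
$$w_\nu=\frac1L\mathbb E_\nu\sum_sw(\omega_s),\qquad \mu_\nu=\frac{\mathbb E_\nu\sum_s(wf)(\omega_s)}{Lw_\nu},\qquad S_\nu(\omega)=\sum_s\frac{w(\omega_s)(f(\omega_s)-\mu_\nu)}{w_\nu}.$$

A *tree* $\tau$ is a deterministic skipping rule for the window that uses only observations made so far within it. Its possible observation sequences partition $\mathcal Z^L$ into cells. A function is *$\tau$-measurable* if it is constant on these cells. Let $\mathbb E_\tau$ denote conditional expectation given the cell, and let $c(\tau)$ be the expected cost of $\tau$, both under $\nu$. The *full tree* samples every step. Define
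$$\sqrt{\Psi_L(\nu)}=\frac1L\min\Big\{\sum_\tau\sqrt{c(\tau)}\,\|\phi_\tau\| :\ \phi_\tau\text{ is }\tau\text{-measurable},\ \sum_\tau\phi_\tau^\circ=S_\nu\ \ \nu\text{-a.s.}\Big\}. \tag{3}$$
This is a finite second-order cone program.

A *design* draws a tree $\tau$ and a $\tau$-measurable function $\psi$ from a finite list, independently of $\omega$. It runs $\tau$ and outputs $\xi=\psi(\omega)$. We say that it *represents* the function $(\mathbb E[\xi\mid\omega])^\circ$.

*Lemma 1:* (a) $L^2\Psi_L(\nu)$ is the minimum of $\mathbb E[\text{cost}]\cdot\mathbb E[\xi^2]$ over designs representing $S_\nu$. Some optimal design uses only functions with $\|\psi\|\le(\bar c/\underline c)\|S_\nu\|$.

(b) We have
$$L\sqrt{\Psi_L(\nu)}=\max\big\{\mathbb E_\nu(uS_\nu):\ u=u^\circ,\ \|\mathbb E_\tau u\|^2\le c(\tau)\text{ for all }\tau\big\}, \tag{4}$$
and some maximizer has mean zero.

(c) $\Psi_L(\nu)$ is continuous in $\nu$. □

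For an instance, let $\nu_L$ be the stationary law of $L$ consecutive records, which is reversal-invariant. Write $\Psi_L=\Psi_L(\nu_L)$ and $S=S_{\nu_L}=\sum_sh(\omega_s)$. Let $\mathcal C_T$ be the class of instances with $\max_{i,j}|P^T(i,j)/\pi(j)-1|<1/2$. Every instance lies in some $\mathcal C_T$.

*Lemma 2:* For each $T$ there is a constant $C_T$ such that, throughout $\mathcal C_T$,
$$\sqrt{\Psi_{L'}}\le\sqrt{\Psi_L}+C_TL^{-1/4}\qquad\text{whenever } L'\ge L^2.$$
Consequently, $\Psi_\star\triangleq\lim_{L\to\infty}\Psi_L$ exists for every instance. □

### C. Optimal Policy

Let $\Omega_L$ be the modulus of continuity of $\Psi_L(\cdot)$ for the $\ell^1$ distance. Given a large budget $M$, put $\eta=M^{-1/3}$. Let $L$ be the largest integer with
$$L|\mathcal Z|^L\le\log M\qquad\text{and}\qquad\Omega_L(3\eta)\le1/L.$$
By Lemma 1(c) and compactness, $L\to\infty$ as $M\to\infty$. A *period* consists of $g=\lceil\sqrt L\rceil$ skipped steps followed by a window of $L$ steps. The policy $\mathcal P^\star$ proceeds as follows.

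1. Run $\lceil M^{4/5}\rceil$ pilot periods with the full tree. Let $\hat\nu$ be the empirical law of these windows and their reversals. Put $\nu'=(1-\eta)\hat\nu+\eta\cdot\text{uniform}$.
2. Compute an optimal design for $\nu'$ as in Lemma 1(a), and let $c'$ be its expected cost under $\nu'$. Run it, with fresh randomness each time, in $K=\lfloor(M-M^{9/10})/(c'+\bar cg)\rfloor$ further periods. Call the outputs $\xi_1,\dots,\xi_K$.
3. Output $\mu_{\nu'}+(KL)^{-1}\sum_k\xi_k$, projected onto $[\min_{\mathcal Z}f,\max_{\mathcal Z}f]$. If the budget runs out first, output $\min_{\mathcal Z}f$.

Optimality must be judged on a neighborhood of the instance, since a policy that outputs a constant is perfect wherever that constant equals $\mu$. Let $\mathcal B_\varepsilon(\mathcal I)$ consist of the instances $(\tilde{\mathcal N},\tilde{\mathbf P},\tilde z)$ that admit a record-preserving map $x\mapsto[x]$ into $\mathcal N$ such that, for all $i,x,x'$,
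$$\big|\tilde\pi\{x:[x]=i\}-\pi(i)\big|<\varepsilon,\qquad\Big|\frac{\tilde P(x,x')}{\tilde\pi(x')}-\frac{P([x],[x'])}{\pi([x'])}\Big|<\varepsilon. \tag{5}$$
In words, nodes may be split into copies and edge weights may change slightly. Below, $\tilde\mu$ and $\tilde{\mathbb E}$ refer to such an instance, started from its stationary distribution.

*Theorem 1:* Under $\mathcal P^\star$, for every instance and every initial distribution, $\sqrt M(\hat\mu_M-\mu)$ converges in distribution to a centered Gaussian with variance $\Psi_\star$, and $M\,\mathbb E(\hat\mu_M-\mu)^2\to\Psi_\star$. Moreover,
$$\lim_{\varepsilon\downarrow0}\ \limsup_{M\to\infty}\ \sup_{\mathcal B_\varepsilon(\mathcal I)}M\,\tilde{\mathbb E}(\hat\mu_M-\tilde\mu)^2\le\Psi_\star. \tag{6}$$
□

### D. Lower Bound and Comparison

*Theorem 2:* For every instance $\mathcal I$, every policy and every $\varepsilon>0$,
$$\lim_{R\to\infty}\ \liminf_{M\to\infty}\ \sup_{\mathcal B_\varepsilon(\mathcal I)}\tilde{\mathbb E}\min\big\{M(\hat\mu_M-\tilde\mu)^2,R\big\}\ge\Psi_\star. \tag{7}$$
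This remains true if the supremum is restricted to instances with $\tilde\pi\propto1/w$, for which $\tilde\mu$ is the uniform average of $f$. □

Theorems 1 and 2 identify $\Psi_\star$ as the exact optimum. Because of the truncation at $R$, the lower bound concerns typical errors rather than rare large ones. The neighborhood contains general reversible walks, that is, walks on weighted graphs. Theorem 2 therefore does not exclude further gains for a sampler that is promised a more special form of $\mathbf P$.

*Proposition 1:* For every instance, $Bv\le\Psi_\star\le\inf_k\Psi_{\rm thin}(k)$. For every $p\in(0,1]$,
$$\Psi_\star\le\Psi(p)-[B+(A-B)p]\,\min\Big\{1,\frac{1-p}{p}\Big\}^2\,\mathbb E_\pi\big((\mathbf Ph)^2\big).$$
In particular $\Psi_\star\le\Psi(p^*)\le(A/B)\Psi_\star$, and the first inequality is strict whenever $p^*<1$. □

## IV. State-Dependent Sampling

A sampling probability must be chosen before the record is seen, so in our model the vector $\boldsymbol p$ in (2) is a function of the label. We now compare $\Psi_\star$ with these policies and solve (3) for block models.

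*Theorem 3:* (a) For every instance and all functions $p\in(0,1]$ and $m$ of the label,
$$\Psi_\star\le C(\boldsymbol p)\big[v+\mathbb E_\pi\big((h-m)^2(1/p-1)\big)\big].$$
Taking $m=0$ gives $\Psi_\star\le\Psi'(\boldsymbol p)$.

(b) Suppose that $a(i)$ and $P(i,j)/\pi(j)$ depend only on the labels of $i$ and $j$. Let $m=\mathbb E_\pi(h\mid y)$, and suppose that $\varsigma^2=\mathrm{Var}_\pi(h\mid y)$ is positive for every label that occurs. Then
$$\Psi_\star=\min_{\boldsymbol p}C(\boldsymbol p)V(\boldsymbol p),\qquad V(\boldsymbol p)=v(m,\mathbf P)+\mathbb E_\pi(\varsigma^2/p).$$
A minimizer satisfies $p=\min\big\{1,\ \varsigma\sqrt{C(\boldsymbol p)/((a-b)V(\boldsymbol p))}\big\}$, with $p=1$ where $a=b$. □

In part (b), a sample says nothing about the neighboring records beyond what their labels already show, so feedback is of no use. The next section treats the opposite situation.

## V. Analytical Examples

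In both examples $w=1$, and the costs are constants $A>B$.

### A. The Gain from Feedback

Take $n\ge3$ nodes with a common label. Two nodes, with $f=+1$ and $f=-1$, form one community. The others, with $f=0$, form a second. With probability $n^{-3}$ the walk moves to a uniform node of the whole graph. Otherwise it moves to a uniform node of its own community. Then $\pi$ is uniform, $\mathbf Pf=0$ and $v=\gamma=2/n$.

*Proposition 2:* Here $\Psi(p^*)=\min_k\Psi_{\rm thin}(k)=A\gamma$. For every policy whose sampling decisions ignore the records, whatever its estimator, the left side of (7) is at least $A\gamma$. In contrast, $\Psi_\star/\gamma\to B$ as $n\to\infty$. □

Thus the factor $A/B$ in Proposition 1 is sharp. It is approached on instances where both [1] and [2] recommend sampling every node.

### B. The Gain from Time Reversal

Call a design *path-unbiased* if $\mathbb E[\xi\mid\omega]=S(\omega)$, without symmetrization. Inverse-probability weighting has this property, with or without feedback. Let $\Psi_{\rm path}$ be the limit inferior, as $L\to\infty$, of the infimum of $\mathbb E[\text{cost}]\,\mathbb E[\xi^2]/L^2$ over such designs.

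Take four nodes $o,c,+,-$ with distinct records, where $f(\pm)=\pm1$ and $f(o)=f(c)=0$. The cue $c$ has its own label, and the other three nodes share one. Put $r=\sqrt{B/A}$ and, for small $\gamma>0$,
$$\pi(\pm)=\gamma/2,\qquad\pi(c)=(1-r)\gamma,\qquad\pi(o)=1-(2-r)\gamma.$$
From $\pm$ the walk moves to $o$ with probability $r$ and otherwise to $c$. From $c$ it moves to a uniform node of $\{+,-\}$. From $o$ it does the same with probability $q=r\gamma/\pi(o)$ and otherwise stays. This walk is reversible with respect to $\pi$.

*Proposition 3:* For all sufficiently small $\gamma$, $\ \Psi_{\rm path}\ge\frac15\sqrt{A/B}\ \Psi_\star$. □

Reversibility does not help to estimate a mean from a fully observed chain [8]. Under a cost constraint, it can therefore be worth an arbitrarily large factor.

## VI. Conclusion

For a given finite reversible walk observed through a finite set of records, we have determined the optimal cost-based asymptotic variance, in the local minimax sense, over all skipping policies and estimators. One policy attains it without knowing the walk. It improves on optimal random skipping by a factor of up to $A/B$, and this bound is sharp. The policy solves a large program on slowly growing windows. Efficient approximations with guarantees at moderate budgets remain open.

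## Appendix

### A. Tools

We use two published results.

*Dobrushin's theorem* [20, Theorem 1.1]. Consider a sequence of Markov chains of finite length, with arbitrary initial laws, in which any two rows of each transition kernel are within total variation distance $1/2$. For the $M$-th chain let $\xi_k$ be a function of its $k$-th state, with $|\xi_k|\le H_M$. If $H_M^2/\sum_k\mathrm{Var}(\xi_k)\to0$, then the standardized sum of the $\xi_k$ is asymptotically standard normal.

*The van Trees inequality* [19]. Let an observation take finitely many values, with positive probabilities that are smooth in $t$, and let $I(t)$ be its Fisher information. Let $\mu_t$ be smooth. Let $t$ have a smooth prior density on a compact interval that vanishes at the endpoints and has Fisher information $I_0<\infty$. Then every estimator of $\mu_t$ has Bayes squared error at least $(\mathbb E\dot\mu_t)^2/(\mathbb EI(t)+I_0)$. A dot denotes $d/dt$.

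We also need elementary mixing estimates. In $\mathcal C_T$ we have $|P^t(i,j)/\pi(j)-1|\le2^{-\lfloor t/T\rfloor}$ for $t\ge T$. This follows from $\mathbf P^{kT}-\Pi=(\mathbf P^T-\Pi)^k$, where every row of $\Pi$ is $\pi$. Since $h$ is uniformly bounded, for any set $\mathcal S$ of times,
$$\mathbb E_\pi\Big(\sum_{s\in\mathcal S}h(X_s)\Big)^2=O(|\mathcal S|)\qquad\text{uniformly in }\mathcal C_T. \tag{8}$$

Now take $K$ windows, each preceded by a gap of at least $g\ge T$ steps, and put $\lambda=2^{-\lfloor g/T\rfloor}\le1/2$. Let $\xi_k$ be a fixed function of window $k$ and fresh randomness. Let $\bar\xi$ and $\sigma^2$ be its mean and variance under stationarity, and suppose $|\xi_k|\le H$. For any starting node, $\Sigma=\sum_k(\xi_k-\bar\xi)$ satisfies
$$|\mathbb E\Sigma|\le\sigma,\qquad|\mathbb E\Sigma^2-K\sigma^2|\le7\lambda K\sigma^2,\qquad\mathbb P\{|\Sigma|>x+H\}\le2e^{-x^2/(32KH^2)}. \tag{9}$$

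To see this, condition on the history through window $k\ge0$. The density of window $k+j$ relative to its stationary law is then within $\lambda^j$ of $1$. So the conditional mean of $\xi_{k+j}-\bar\xi$ is at most $\lambda^j\sigma$ in absolute value, which gives the first bound. Each diagonal term of $\mathbb E\Sigma^2$ is within $\lambda\sigma^2$ of $\sigma^2$, and each term at lag $j$ is at most $(1+\lambda)\lambda^j\sigma^2$ in absolute value. This gives the second bound. The Doob martingale of $\Sigma$ has increments at most $2H+2\sigma\le4H$, so Azuma's inequality gives the third.

### B. Proof of Lemma 1

For a symmetric $\Gamma\in L^2(\nu)$, let $N(\Gamma)$ be the minimum in (3) with $\Gamma$ in place of $S_\nu$. It is attained because the objective is coercive in finite dimension. Symmetrization is an orthogonal projection, and every function is measurable for the full tree. Hence $N$ is a norm, with
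$$\sqrt{\underline cL}\,\|\Gamma\|\le N(\Gamma)\le\sqrt{\bar cL}\,\|\Gamma\|. \tag{10}$$

(a) Given a design representing $\Gamma$, let $\phi_\tau$ be the average of $\psi\mathbf 1\{\text{the tree is }\tau\}$ over the randomness of the design. The triangle and Cauchy-Schwarz inequalities give
$$N(\Gamma)^2\le\mathbb E[\text{cost}]\,\mathbb E[\xi^2]. \tag{11}$$
Conversely, if $S_\nu=0$, output zero. Otherwise take an optimal family $(\phi_\tau)$ and put $R=\sum_\tau\|\phi_\tau\|/\sqrt{c(\tau)}$. Draw $\tau$ with probability $r_\tau=\|\phi_\tau\|/(R\sqrt{c(\tau)})$ and use $\psi=\phi_\tau/r_\tau$. This design has expected cost $N(S_\nu)/R$ and second moment $RN(S_\nu)$. Finally, $\|\psi\|=R\sqrt{c(\tau)}$ and $R\le N(S_\nu)/(\underline cL)$, so (10) gives the bound on $\|\psi\|$.

(b) The unit ball of $N$ is the convex hull of the sets $\{\phi^\circ:\phi\text{ is }\tau\text{-measurable},\ \sqrt{c(\tau)}\|\phi\|\le1\}$. The dual norm of a symmetric $u$ is therefore $\max_\tau\|\mathbb E_\tau u\|/\sqrt{c(\tau)}$, which proves (4). Centering $u$ does not increase any $\|\mathbb E_\tau u\|$. It preserves the objective because $\mathbb E_\nu S_\nu=0$.

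(c) Let $\nu'\to\nu$. Take a minimizer of (3) for $\nu$ and add $S_{\nu'}-\sum_\tau\phi_\tau^\circ$ to the function of the full tree. The result is feasible for $\nu'$, and its objective converges to the optimum for $\nu$. This proves upper semicontinuity. Next,
$$\|\mathbb E_\tau u\|^2=\sum_{\text{cells }O}\frac{\big(\sum_{\omega\in O}\nu(\omega)u(\omega)\big)^2}{\nu(O)}$$
is continuous in $\nu$, with $0/0=0$. So a maximizer of (4) for $\nu$, multiplied by $1-o(1)$, is feasible for $\nu'$. This proves lower semicontinuity. ∎

### C. Proof of Lemma 2

By (8) and (10), all $\Psi_L$ are uniformly bounded in $\mathcal C_T$, so we may assume that $L$ is large. Let $g=\lceil\sqrt L\rceil$ and $K=2\lfloor L'/(2(L+g))\rfloor$. Starting at time $1$, place $K/2$ windows of length $L$, each followed by $g$ free steps. Add their mirror images in $\{1,\dots,L'\}$. The number of uncovered times is at most $L'g/L+2L=O(L'L^{-1/2})$.

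Run independent copies of an optimal design for $\nu_L$ in the windows, skip elsewhere, and add the outputs. The arrangement is mirror-symmetric, so this design represents the sum of $h$ over the covered times. Its expected cost is $(1+O(L^{-1/2}))K$ times that of one copy. Each output has mean zero, so by (9) the same is true of its second moment. (The first window needs no gap, since the walk is stationary.)

Apply (11) to the covered sum, and (8) and (10) to the uncovered sum. This gives
$$L'\sqrt{\Psi_{L'}}\le(1+O(L^{-1/2}))KL\sqrt{\Psi_L}+O(L'L^{-1/4}).$$
Since $KL\le L'$, the stated inequality follows. It implies $\limsup\Psi_L\le\liminf\Psi_L$. ∎

### D. Proof of Theorem 1

Write $\nu=\nu_L$. All estimates through (14) are uniform over $\mathcal C_T$ and over initial distributions. For the analysis, let the walk continue even if the budget runs out.

*Pilot.* By (9), $\max_\omega|\hat\nu(\omega)-\nu(\omega)|\le M^{-3/8}$ except with probability $o(1/M)$. Condition on a pilot with this property. Since $M^{-3/8}=o(\eta/|\mathcal Z|^L)$, for large $M$ we have
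$$\|\nu'-\nu\|_1\le3\eta,\qquad\nu'\ge(1-\eta)\nu,\qquad\nu'\ge\eta/|\mathcal Z|^L.$$
The last bound and Lemma 1(a) give $|\xi_k|=O(M^{1/6}\log M)$.

*Bias.* Let $c$ be the expected cost of the chosen design under $\nu$, and let $\bar\xi$ and $\sigma^2$ be the mean and variance of its output. The design represents $S_{\nu'}$ on every word, and $\nu$ is reversal-invariant. Therefore
$$\bar\xi=\mathbb E_\nu S_{\nu'}=L(\mu-\mu_{\nu'})w_\nu/w_{\nu'}.$$
Both $\mu-\mu_{\nu'}$ and $w_\nu-w_{\nu'}$ are $O(\eta)$. Hence $\bar\xi=O(L\eta)$ and
$$\mu_{\nu'}+\bar\xi/L-\mu=(\mu-\mu_{\nu'})(w_\nu/w_{\nu'}-1)=O(M^{-2/3}). \tag{12}$$

*Variance.* From $\nu\le\nu'/(1-\eta)$ and the choice of $L$,
$$c'\sigma^2/L^2\le\Psi_L(\nu')/(1-\eta)\le\Psi_L+o(1).$$
In the other direction, $\|S_{\nu'}-S_\nu\|_\infty=O(L\eta)$. So (10) and (11) give $L\sqrt{\Psi_L}\le\sqrt{c(\sigma^2+\bar\xi^2)}+O(L^{3/2}\eta)$. Since $c=c'+O(L\eta)$ and $c'\ge\underline cL$, we obtain
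$$c'\sigma^2/L^2=\Psi_L+o(1). \tag{13}$$

*Budget.* The pilot costs $o(M^{9/10})$, and the later gaps cost at most $K\bar cg$. By (9) and $KL=O(M)$, the later windows cost at most $Kc'+O(M^{2/3})$ except with probability $o(1/M)$. Outside this event the budget suffices.

*Risk.* We have $K=(1+o(1))M/c'$ and $\lambda\to0$. The error is always bounded, and projection does not increase it. Thus (9), (12) and (13) give
$$M\,\mathbb E(\hat\mu_M-\mu)^2\le\Psi_L+o(1). \tag{14}$$

Fix $\mathcal I\in\mathcal C_T$ and an integer $L_0$. The kernel $\tilde P^T(x,x')/\tilde\pi(x')$ and the law of $L_0$ records are both obtained by integrating products of one-step kernels against $\tilde\pi$. By (5), they are within $O(\varepsilon)$ of those of $\mathcal I$, uniformly on $\mathcal B_\varepsilon(\mathcal I)$. In particular $\mathcal B_\varepsilon(\mathcal I)\subset\mathcal C_T$ for small $\varepsilon$. On this set, use Lemma 2 to bound $\Psi_L$ in (14) in terms of $\Psi_{L_0}$. Let $M\to\infty$, then $\varepsilon\to0$ using Lemma 1(c), and finally $L_0\to\infty$. This proves (6).

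*Normality.* If $\Psi_\star=0$, then (14) proves the remaining claims. Otherwise, condition on any sequence of pilots as above. The node sequences of the later windows, with their random choices, form a Markov chain whose rows are within total variation distance $\lambda$. The variances of the $\xi_k$ sum to at least $(1-\lambda)K\sigma^2$, which has order $M$ by (13). Dobrushin's theorem therefore applies. With (9), (12) and (13), it gives the Gaussian limit before projection. Since $\Psi_\star>0$, the function $f$ is not constant on $\mathcal N$, so $\mu$ is interior to the projection interval and the limit is unchanged. Fatou's lemma and (14) give convergence of the mean squared error. ∎

### E. Proof of Theorem 2

Fix $\rho\in(0,1)$ with $\rho\max_{i,j}|P(i,j)/\pi(j)-1|<\varepsilon$, and fix an integer $D$. On nonempty words of all lengths, define the law
$$Q(\omega)=\rho(1-\rho)^{\ell-1}\nu_\ell(\omega),\qquad\ell=|\omega|.$$
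On words of each length $\ell\le D$, let $u$ be a mean-zero maximizer of (4) for $\nu_\ell$. On longer words and on words of probability zero, let $u=0$. Then $u$ is bounded and symmetric, $\mathbb E_Qu=0$, and
$$\Lambda\triangleq\rho\,\mathbb E_Q(uS)=\sum_{\ell\le D}\rho^2\ell(1-\rho)^{\ell-1}\sqrt{\Psi_\ell}.$$
The weights $\rho^2\ell(1-\rho)^{\ell-1}$ sum to one over $\ell\ge1$. So $\Lambda\to\sqrt{\Psi_\star}$ as $D\to\infty$ and then $\rho\to0$. It suffices to prove (7) with $\Lambda^2$ on the right.

*Step 1: A symmetric matrix product with derivative close to $u$.* Let $J$ be one more than the number of nonempty words of length at most $D$. Choose an orthonormal basis of $\mathbb R^J$ consisting of $e=J^{-1/2}(1,\dots,1)^{\mathsf T}$ and one vector $e_\omega$ for each such word. For records $\zeta,\zeta'$ and $0<\delta\le1/2$, define
$$F(\zeta,\zeta')=\sum_{\substack{|\omega|<D\\ \omega\text{ ends in }\zeta}}e_\omega e_{\omega\zeta'}^{\mathsf T},\qquad\Delta(\zeta,\zeta')=\delta\big[F(\zeta,\zeta')+F(\zeta',\zeta)^{\mathsf T}\big],$$
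$$\beta_t(\zeta)=\delta e_\zeta+\frac t2\sum_{\substack{|\omega|\le D\\ \omega\text{ ends in }\zeta}}\delta^{-|\omega|}u(\omega)e_\omega.$$
Then $\Delta(\zeta,\zeta')^{\mathsf T}=\Delta(\zeta',\zeta)$, and $\Delta$ has operator norm at most $2\delta$. For a word of length $\ell$, put
$$G_t(\omega)=1+\beta_t(\omega_1)^{\mathsf T}\Delta(\omega_1,\omega_2)\cdots\Delta(\omega_{\ell-1},\omega_\ell)\beta_t(\omega_\ell).$$
For fixed $\delta$, this is a quadratic in $t$ whose coefficients are bounded uniformly in $\omega$. Also $|G_0-1|\le\delta^2$. By transposition, $\dot G_0(\omega)=H(\omega)+H(\bar\omega)$, where
$$H(\omega)=\delta e_{\omega_1}^{\mathsf T}\Delta(\omega_1,\omega_2)\cdots\Delta(\omega_{\ell-1},\omega_\ell)\dot\beta_0(\omega_\ell).$$

Acting on a basis row vector, each factor $\Delta/\delta$ produces at most two terms. One appends a letter to the indexing word, and the other deletes its last letter. So $H(\omega)$ has at most $2^{\ell-1}$ terms. If $\ell\le D$, the term that always appends equals $u(\omega)/2$. Every other term ends at a word of length at most $\min(\ell-1,D)$, and so is at most $\frac12\|u\|_\infty\delta^{\max(1,\ell-D)}$ in absolute value. Hence $|\dot G_0-u|\le2^D\|u\|_\infty\delta$ on all words.

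Let $q_t=G_t/\mathbb E_QG_t$, and fix a small $\kappa>0$. Since $\mathbb E_Qu=0$, choosing first $\delta$ and then $t_0$ small gives
$$|q_t-1|\le\kappa,\qquad|\dot q_t-u|\le\kappa\qquad\text{on all words, for }|t|\le t_0. \tag{15}$$
The constants in $O(\kappa)$ below do not depend on $\delta$, $t$, $M$ or the policy.

*Step 2: A reversible walk whose runs have law $Q_t=q_tQ$.* Use the nodes $x=(i,k)\in\mathcal N\times\{1,\dots,J\}$, with $[x]=i$ and record $z(i)$. For $x'=(j,k')$, put
$$U(x,x')=(1-\rho)P(i,j)\big[ee^{\mathsf T}+\Delta(z(i),z(j))\big]_{kk'},\qquad\chi(x)=\big[e+\beta_t(z(i))\big]_k.$$
For small $\delta$ and then small $t_0$, both bracketed expressions have positive entries. Write $\pi(x)=\pi([x])$. Then $\pi(x)U(x,x')$ is symmetric. Since $\Delta e=0$ and $e^{\mathsf T}\Delta=0$, the bracketed matrix has norm at most $1$. So $U$ has norm at most $1-\rho$ on $L^2(\pi)$.

Thus $\theta=\sum_{s\ge0}U^s\chi$ is finite and positive, and $\theta=U\theta+\chi$. With $Z=\sum_x\pi(x)\chi(x)\theta(x)$, define
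$$P_t(x,x')=\frac{U(x,x')\theta(x')}{\theta(x)}+\frac{\chi(x)}{\theta(x)}\cdot\frac{\pi(x')\chi(x')\theta(x')}{Z}. \tag{16}$$
This is a stochastic matrix with positive entries, reversible with respect to $\pi_t\propto\pi\theta^2$. As $t\to0$ and then $\delta\to0$, it tends to $[(1-\rho)P(i,j)+\rho\pi(j)]/J$, and $\pi_t(x)$ tends to $\pi(i)/J$. We may therefore assume that these instances lie in $\mathcal B_\varepsilon(\mathcal I)$ for $|t|\le t_0$.

Call a move made through the second term of (16) a *restart*. Restarts cut the path into *runs*, and the runs after the first are i.i.d. Such a run equals $(x_1,\dots,x_\ell)$ with probability
$$Z^{-1}\pi(x_1)\chi(x_1)U(x_1,x_2)\cdots U(x_{\ell-1},x_\ell)\chi(x_\ell).$$
Sum over the runs with record word $\omega$. Since $\beta_t\perp e$, the result is $Z^{-1}(1-\rho)^{\ell-1}\nu_\ell(\omega)G_t(\omega)$. So the record word of a run has law $Q_t$.

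By the renewal-reward theorem, the target $\mu_t$ of $\mathbf P_t$ satisfies
$$\mu_t-\mu=\frac{\mathbb E_\pi(w)\,\mathbb E_Q(q_tS)}{\mathbb E_Q\big(q_t\sum_sw(\omega_s)\big)}.$$
We have $\mathbb E_QS=0$ and $\mathbb E_Q\sum_sw(\omega_s)=\mathbb E_\pi(w)/\rho$. Differentiating and using (15) gives
$$\dot\mu_t=\Lambda+O(\kappa). \tag{17}$$

*Step 3: Information is bounded by cost.* Fix a deterministic policy. Without changing its decisions, enlarge its transcript as follows. Reveal all nodes of the first run, and the length of each later run that it enters. Reveal the outcome of the operation that exceeds the budget, and complete that run by skipping. This can only increase the Fisher information.

The first run contributes $O(1)$ as $M\to\infty$. Indeed, its length has a geometric tail, and the logarithms of the initial probabilities and of the nonzero terms of (16) have bounded $t$-derivatives.

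Given the earlier transcript, the policy acts on a later run as a family $\boldsymbol\tau=(\tau_\ell)$ of trees, one for each length. Let $c_Q(\boldsymbol\tau)\ge\underline c$ be its expected cost under $Q$. Averaging the constraints of (4) over $\ell$ gives $\|\mathbb E_{\boldsymbol\tau}u\|_Q^2\le c_Q(\boldsymbol\tau)$. By (15), the conditional information from this run is
$$\sum_{\text{cells }O}\frac{\dot Q_t(O)^2}{Q_t(O)}\le\frac{\|\mathbb E_{\boldsymbol\tau}\dot q_t\|_Q^2}{1-\kappa}\le\frac{\big(\sqrt{c_Q(\boldsymbol\tau)}+\kappa\big)^2}{1-\kappa}\le(1+O(\kappa))\,c_{Q_t}(\boldsymbol\tau).$$

Whether a run is entered is determined by the earlier transcript. So the scores of successive runs are martingale differences, and their information adds. The total cost of the later runs is at most $M$ plus $\bar c$ times the length of the longest one. At most $M/\underline c+1$ runs are entered, and their lengths have bounded second moments, so this length has expectation $O(\sqrt M)$. Uniformly over policies and $|t|\le t_0$, we conclude that
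$$I(t)\le(1+O(\kappa))M+o(M). \tag{18}$$

*Step 4: The risk bound.* Rescale a fixed smooth prior to the interval $|t|\le R_0/\sqrt M$. Its information is $C_0M/R_0^2$ for an absolute constant $C_0$. Project $\hat\mu_M$ onto the range of $\mu_t$ over this interval, which has length $O(R_0/\sqrt M)$. If $R$ is large in terms of $R_0$, then $M$ times the squared error of the projection is at most $\min\{M(\hat\mu_M-\mu_t)^2,R\}$.

Apply the van Trees inequality to the projection, using (17) and (18). For a randomized policy, do so conditionally on its random seed. The left side of (7) is then at least
$$\frac{\Lambda^2-O(\kappa)}{1+O(\kappa)+C_0/R_0^2}.$$
Letting $R_0\to\infty$ and $\kappa\to0$ proves (7).

*Step 5: Uniform targets.* For fixed $M$ and $R$, the truncated risk is continuous in the transition matrix near $\mathbf P_t$, and the inequalities (5) are strict. Change the diagonal of the symmetric matrix $\pi_t(x)P_t(x,x')$ slightly and renormalize. This gives reversible chains arbitrarily close to $\mathbf P_t$ in which the numbers $\tilde\pi(x)w(x)$ are proportional to integers $n_x$. Split each node $x$ into $n_x$ copies that are entered with equal probability. This preserves (5) and the law of the records, and makes $\tilde\pi w$ constant. ∎

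### F. Proof of Proposition 1

Every tree has $c(\tau)\ge BL$. So (3) gives $\Psi_L\ge B\|S\|^2/L$, which tends to $Bv$.

For the upper bounds, apply Lemma 1(a). First, sample every $k$-th step with a uniform random phase, and output $k$ times the sum of the sampled values of $h$. This design is path-unbiased. Its expected cost is $L[B+(A-B)/k]$, and its second moment is $kL\,v(h,\mathbf P^k)+o(L)$. Hence $\Psi_\star\le\Psi_{\rm thin}(k)$.

Next let $4$ divide $L$, and partition the times into pairs $\{s,s+2\}$. Independently for each pair, draw sampling indicators of mean $p$ that both equal $1$ with probability $\max(2p-1,0)$. Their covariance is $-\min(p,1-p)^2$. Reversibility gives $\mathbb E[h(X_s)h(X_{s+2})]=\mathbb E_\pi((\mathbf Ph)^2)$. So the path-unbiased output $\xi=\sum_sI_sh(X_s)/p$ has
$$\mathbb E\xi^2=\|S\|^2+L\gamma(1/p-1)-L\frac{\min(p,1-p)^2}{p^2}\mathbb E_\pi\big((\mathbf Ph)^2\big).$$
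Its expected cost is $L[B+(A-B)p]$, and comparison with (1) gives the stated bound. If $p^*<1$, then $v>\gamma$, which forces $\mathbf Ph\ne0$. Finally, $\Psi(p^*)\le\Psi(1)=Av$. ∎

### G. Proof of Theorem 3

(a) Sample with independent coins of probability $p$, and output $\sum_s[m+I_s(h-m)/p](X_s)$. This design is path-unbiased and has expected cost $LC(\boldsymbol p)$. Its second moment is $\|S\|^2+L\,\mathbb E_\pi((h-m)^2(1/p-1))$. Apply Lemma 1(a).

(b) Given the labels, the nodes are independent with laws $\pi(\cdot\mid y)$. Thus $v=v(m,\mathbf P)+\mathbb E_\pi(\varsigma^2)$, and part (a) gives the upper bound.

For the lower bound, let $v_L=\|\sum_sm(X_s)\|^2/L$ and $V_L(\boldsymbol p)=v_L+\mathbb E_\pi(\varsigma^2/p)$. Let $\boldsymbol p$ minimize $C(\boldsymbol p)V_L(\boldsymbol p)$, and abbreviate the two factors by $C$ and $V$. A minimizer exists because $\varsigma>0$. First-order optimality says that, for every function $x\in[0,1]$ of the label,
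$$C\,\mathbb E_\pi\big(\varsigma^2(x-p)/p^2\big)\le V\,(C(\boldsymbol x)-C). \tag{19}$$

Take the symmetric function $u=\sqrt{C/V}\sum_s[m+(h-m)/p](X_s)$. For a tree $\tau$, let $x(y)$ be the expected number of samples with label $y$, divided by the expected number of visits to that label. Then $c(\tau)=LC(\boldsymbol x)$. The tree sees all labels, so
$$\mathbb E_\tau u=\sqrt{C/V}\sum_s[m+I_s(h-m)/p](X_s).$$
Given the labels, the terms $I_s(h-m)/p$ are martingale differences. By (19),
$$\|\mathbb E_\tau u\|^2=\frac{LC}{V}\Big[V+\mathbb E_\pi\big(\varsigma^2(x-p)/p^2\big)\Big]\le c(\tau).$$
Also $\mathbb E(uS)=L\sqrt{CV}$, so (4) gives $\Psi_L\ge CV$. Now let $L\to\infty$. The formula for $p$ is the coordinatewise first-order condition of the limiting problem. ∎

### H. Proofs of Propositions 2 and 3

In both examples $h=f$. Given the path with the two signed nodes identified, the signs are independent fair coins. We use this to compute all second moments.

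*Proposition 2.* The values of $\Psi(p^*)$ and $\Psi_{\rm thin}$ follow from $\mathbf Pf=0$.

For the lower bound, give the signed nodes masses $(1\pm t)/n$. Draw each move from this law, restricted to the current community for local moves. The walk is reversible and lies in $\mathcal B_\varepsilon$ for small $t$. Its community sequence has a law independent of $t$, and $\mu_t=\gamma t$. A policy that ignores the records takes at most $M/A$ samples, at times independent of the walk. Even with the community sequence revealed, its information is at most $(M/A)\gamma/(1-t^2)$. Step 4 of Appendix E now gives the bound $A\gamma$.

For the upper bound, cut the window into groups of $n$ steps. Let $\tau$ sample the first step of each group, and the whole group if that value is nonzero. Then $c(\tau)\le L(B+3A/n)$. The sum $\phi$ of the sampled values has $\|\phi\|^2\le L\gamma$. A nonzero value is missed only if a global move entered the small community within the same group. Hence $\|S-\phi\|^2\le Ln^{-2}\gamma$. Assigning $S-\phi$ to the full tree in (3) gives
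$$\sqrt{\Psi_\star/\gamma}\le\sqrt{B+3A/n}+\sqrt A/n.$$
Together with $\Psi_\star\ge B\gamma$, this proves the claim. ∎

*Proposition 3.* Let $Y_s=\mathbf 1\{X_s=c\}$, and let $\tau$ sample exactly when $Y_{s-1}=1$. Then $c(\tau)\le L(B+A\gamma)$. The function
$$\phi=\sum_{s=2}^{L-1}f(X_s)Y_{s-1}(2-Y_{s+1})$$
is $\tau$-measurable. Given $f(X_s)\ne0$, the variables $Y_{s-1}$ and $Y_{s+1}$ are independent with mean $1-r$. So $\|\phi\|^2\le L\gamma(1-r)(1+3r)\le\frac43L\gamma$. Apart from two end terms,
$$S-\phi^\circ=\sum_sf(X_s)(1-Y_{s-1})(1-Y_{s+1}),$$
so $\|S-\phi^\circ\|^2\le L\gamma r^2+2\gamma$. Assigning this remainder to the full tree gives
$$\sqrt{\Psi_\star/\gamma}\le\sqrt{\tfrac43(B+A\gamma)}+\sqrt B.$$

Now let $u=\sqrt{A/q}\sum_{s=2}^Lf(X_s)\mathbf 1\{X_{s-1}=o\}$, and let $\tau$ be any tree. Revealing the unsigned path as well can only increase $\|\mathbb E_\tau u\|$. Therefore
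$$\|\mathbb E_\tau u\|^2\le\frac Aq\sum_{s\ge2}\mathbb P\{I_s=1,\ X_{s-1}=o,\ f(X_s)\ne0\}\le A\sum_s\mathbb P\{I_s=1\}\le c(\tau).$$
The middle inequality holds because the label following $o$ is always the same. On $\{X_{s-1}=o\}$, the decision $I_s$ is thus determined by the past, while $f(X_s)\neq0$ has conditional probability $q$.

For a path-unbiased design, the Cauchy-Schwarz inequality then gives
$$\mathbb E[\text{cost}]\,\mathbb E[\xi^2]\ge(\mathbb E\,u\xi)^2=(\mathbb E\,uS)^2=(A/q)(L-1)^2r^2\gamma^2.$$
Hence $\Psi_{\rm path}\ge\sqrt{AB}\,\gamma\,\pi(o)$. As $\gamma\to0$ we have $\pi(o)\to1$, and $(1+2/\sqrt3)^2<5$ completes the proof. ∎
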